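# The Minimax Regret of Non-stochastic Rank-1 Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the maximum entry of an adversarial sequence of non-negative rank-1 matrices of size $K\times L$, when each round reveals one entry. The position of the maximum is fixed, and all latent values are at least $\Delta$. The known bound on the $n$-step regret in this model is of order $(\sqrt K+\sqrt L)\sqrt n/\Delta$. We show that the true dependence on $\Delta$ is doubly logarithmic. For $K\le L$, the minimax regret is, up to universal constants,
$$\min\left\{n,\ \sqrt{KLn},\ \sqrt{Ln}\left(1+\frac{\log\log(e/\Delta)}{\log(2L/K)}\right)\right\}.$$
One efficient algorithm attains this rate without knowing $\Delta$ or $n$. If the observations carry Gaussian noise of standard deviation $\sigma\le1$, the minimax rate is obtained by adding $\sigma\sqrt{Kn}/\Delta$ to the last term. We also prove logarithmic regret under a gap condition and extend the results to products of many factors.

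## 1 Introduction

This paper concerns the search for the best entry of a rank-1 matrix whose values change over time. Consider an advertiser who picks one of $K$ audiences and one of $L$ channels each day. The return is the product of the audience's interest and the channel's reach. Both fluctuate, neither is observed on its own, and the advertiser wants to do nearly as well as the best pair.

Formally, an adversary chooses $u_t\in[\Delta,1]^K$ and $v_t\in[\Delta,1]^L$ in round $t$. These vectors are arbitrary, except that their maxima stay at the same unknown positions. The learner picks $(i_t,j_t)$ and observes $u_t(i_t)v_t(j_t)$. We call $\Delta$ the *floor*.

The model comes from *Non-stochastic Low Rank Bandit* [Anonymous, n.d.]. The algorithm of that paper, LRB, runs one copy of Exp3 on the rows and another on the columns. Its analysis gives regret $(\sqrt K+\sqrt L)\sqrt n/\Delta$ up to logarithmic factors in $K$ and $L$, and no lower bound is given. A direct reduction does better. Taking logarithms makes the rewards additive, and methods for multi-task bandits [Maiti *et al.*, 2025] then replace $1/\Delta$ by $\log(1/\Delta)$. This factor is still exponentially larger than necessary.

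Two observations lead to the optimal rate. First, the best row and column are best in every round, so they remain best after any increasing transformation of the reward. We may therefore design the score that the two learners receive. Second, the hardest rounds are those in which correcting one coordinate only raises the reward from about $x^2$ to $x$, for some tiny $x$. On the scale $\log\log(1/x)$ this step has constant length, while the whole range of rewards has length about $\log\log(1/\Delta)$. An adversary who randomizes uniformly on the same scale gives a matching lower bound.

Our contributions are as follows. First, we propose Warped LRB (WLRB) and bound its regret, with or without observation noise. Second, we prove a lower bound that determines the minimax regret up to universal constants, jointly in $K$, $L$, $n$, $\Delta$ and the noise level. Third, we show that without noise the floor need not be known. Finally, we prove a logarithmic gap-dependent bound and treat products of $d$ factors.

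Section 2 gives background and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 analyzes it, and Section 6 contains the extensions. Section 7 reviews related work and Section 8 concludes.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and $\operatorname{clip}(x;a,b)=\min\{b,\max\{a,x\}\}$. Logarithms are natural unless a base is shown. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal. For a signed measure $\mu$, the total mass of $|\mu|$ is $\|\mu\|$.

Our base learner is Tsallis-INF [Audibert and Bubeck, 2009; Zimmert and Seldin, 2021]. With $N$ arms and losses $\ell_t\in[0,1]^N$, it draws $a_t$ from the probability vector
$$p_t=\arg\min_p\ \Big\langle p,\sum_{s<t}\hat\ell_s\Big\rangle-4\sqrt t\sum_a\sqrt{p(a)},\qquad \hat\ell_s(a)=\frac{\ell_s(a)\mathbf 1\{a_s=a\}}{p_s(a)}.$$

**Lemma 1.** *Suppose that $\ell_t$ and $a_t$ are independent given the past. Then for every fixed arm $a^*$ and every $n$,*
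$$\mathbb E\sum_{t=1}^n\big(\ell_t(a_t)-\ell_t(a^*)\big)\le 6\,\mathbb E\sum_{t=1}^n\sum_{a\ne a^*}\sqrt{p_t(a)/t}\le12\sqrt{Nn}.$$

Bounds of this form are due to Zimmert and Seldin [2021]. The appendix proves this version.

## 3 Setting

Let $2\le K\le L$, $\Delta\in(0,1/2]$ and $\sigma\in[0,1]$. The environment fixes an unknown entry $(i^*,j^*)$. In round $t$ it chooses $u_t\in[\Delta,1]^K$ and $v_t\in[\Delta,1]^L$ such that
$$u_t(i)\le u_t(i^*)\quad\text{and}\quad v_t(j)\le v_t(j^*)\qquad\text{for all }i,j.$$
This choice may be random and may depend on the past, but not on the current action. The learner chooses $(i_t,j_t)$ and observes
$$y_t=u_t(i_t)v_t(j_t)+\sigma Z_t,$$
where $Z_t$ is a fresh, independent standard Gaussian. The expected regret is
$$R(n)=\mathbb E\sum_{t=1}^n\big(u_t(i^*)v_t(j^*)-u_t(i_t)v_t(j_t)\big).$$
The minimax regret $R^*(n)$ is the infimum over learners of the supremum of $R(n)$ over environments. Our bounds are stated in terms of
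$$m=\log\log\frac{2e}{\Delta^2},\qquad\lambda=\log\frac{2L}K,\qquad\Gamma=\sqrt L\Big(1+\frac m\lambda\Big)+\frac\sigma\Delta\sqrt K .$$
Note that $m>1$, $\lambda\ge\log2$ and $m=\Theta(\log\log(e/\Delta))$.

The case $\sigma=0$ is the model used in the proof of Theorem 1 of Anonymous [n.d.]. The statement of that theorem displays $n$ where its proof gives $\sqrt n$. It also describes $\Delta$ as a gap, whereas the proof uses it as a floor. We compare with what the proof establishes. The $\sqrt n$ bound is false if $\Delta$ is read as a gap. Indeed, a $K\times K$ matrix with a single one and zeros elsewhere has gap one, but it forces regret $\Omega(K^2)$ at $n=K^2$.

## 4 Algorithm

WLRB keeps the two-learner design of LRB and changes the feedback that the learners receive. For $x\in(0,1]$, let
$$H(x)=\log\log(e/x).$$
This function is decreasing, with $H(1)=0$ and $H(\Delta^2/2)=m$. The *score* is $f=(f_1+f_2+f_3)/3$, where
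$$f_1(y)=\operatorname{clip}\Big(\frac y2;0,1\Big),\qquad f_2(y)=1-\frac1mH\Big(\operatorname{clip}\Big(\frac y2;\frac{\Delta^2}2,1\Big)\Big),\qquad f_3(y)=\operatorname{clip}\Big(\frac y{3\sigma};0,1\Big).$$
We set $f_3=0$ if $\sigma=0$. Each component is non-decreasing with values in $[0,1]$. The first detects additive improvements, the second detects improvements across orders of magnitude, and the third detects improvements below the noise level.

**Algorithm 1** Warped LRB (WLRB)

1. Initialize `RowAlg` and `ColAlg` as Tsallis-INF on $[K]$ and $[L]$.
2. For $t=1,2,\dots$:
   - Draw $i_t\sim p_t$ from `RowAlg` and, independently, $j_t\sim q_t$ from `ColAlg`.
   - Observe $y_t$.
   - Give both learners the loss $1-f(y_t)$.

### 4.1 Practical Considerations

WLRB stores $O(K+L)$ numbers, performs two Tsallis-INF updates per round, and does not need the horizon. It uses $\Delta$ and $\sigma$ only in the score. Section 6 removes the need to know $\Delta$ when $\sigma=0$. The only property of the Gaussian law used in the upper bound is $\mathbb P(0\le Z_t\le1)\ge1/3$.

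## 5 Analysis

The two theorems of this section together give
$$R^*(n)=\Theta\Big(\min\big\{n,\ \sqrt{KLn},\ \Gamma\sqrt n\big\}\Big)\tag{1}$$
for all $n\ge1$ and all parameters allowed in Section 3.

### 5.1 Upper Bound

**Theorem 1.** *The regret of WLRB is $R(n)=O(\Gamma\sqrt n)$. Moreover, $R^*(n)=O(\min\{n,\sqrt{KLn},\Gamma\sqrt n\})$.*

The proof bounds the regret of a round by the score gained from correcting only the row or only the column. For numbers $0<u\le u^*\le1$ and $0<v\le v^*\le1$, write
$$r=uv,\qquad r_1=u^*v,\qquad r_2=uv^*,\qquad r^*=u^*v^*.$$

**Lemma 2.** *Let $A=H(r)-H(r_1)$ and $B=H(r)-H(r_2)$. If $u^*\ge eu$, then for every $\rho>1$,*
$$r^*\le2\rho A+\frac B{\log\rho}.$$

*Proof.* Put $b=\log(1/r^*)\ge0$, $s=\log(u^*/u)\ge1$, $s'=\log(v^*/v)\ge0$ and $D=1+b+s+s'$. Then
$$A=\log\frac D{D-s}\ge\frac sD,\qquad B=\log\frac D{1+b+s}\ge0.$$
If $2\rho s/D\ge e^{-b}$, then $2\rho A\ge r^*$. Otherwise $D>2\rho se^b$. Since $1+b+s\le(2+b)s\le2e^bs$, this gives $B>\log\rho$, and so $B/\log\rho>1\ge r^*$. ∎

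**Lemma 3.** *Suppose that $u,v\ge\Delta$ and $z\in[0,\sigma]$. Let*
$$\alpha=f(r_1+z)-f(r+z),\qquad\beta=f(r_2+z)-f(r+z).$$
*Then for every $\rho>1$,*
$$r^*-r\le18(c_1\alpha+c_2\beta),\qquad\text{where}\quad c_1=1+\frac\sigma\Delta+m\rho,\quad c_2=1+\frac m{\log\rho}.$$

*Proof.* All arguments of $f$ lie in $[\Delta^2,2]$. Each $f_k$ is non-decreasing, so $3\alpha$ and $3\beta$ are at least the corresponding increments of any single $f_k$. In particular, $\alpha,\beta\ge0$.

*Case 1: $u^*\le eu$.* The increments of $f_1$ give $r_1-r\le6\alpha$ and $r_2-r\le6\beta$. Hence
$$r^*-r=(r_1-r)+\frac{u^*}u(r_2-r)\le6\alpha+6e\beta.$$

*Case 2: $u^*>eu$ and $r<\sigma$.* Here $r+z<2\sigma$, so the increment of $f_3$ gives
$$3\alpha\ge\frac{\min\{r_1-r,\sigma\}}{3\sigma}.$$
Also $r_1-r\ge r_1/2\ge\Delta r^*/2$. Thus $\alpha\ge\min\{\Delta r^*/(18\sigma),1/9\}$, which implies $r^*\le18(1+\sigma/\Delta)\alpha$.

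*Case 3: $u^*>eu$ and $r\ge\sigma$.* For $x\in(r,1)$, put $y=x+z\le2x$. The function $y\log(2e/y)$ is increasing on $(0,2]$, so
$$mf_2'(y)=\frac1{y\log(2e/y)}\ge\frac1{2x\log(e/x)}=-\frac{H'(x)}2.$$
Integrating in $x$ over $[r,r_1]$ and over $[r,r_2]$ gives $A\le6m\alpha$ and $B\le6m\beta$. Lemma 2 now yields $r^*\le12m\rho\alpha+6m\beta/\log\rho$. ∎

*Proof of Theorem 1.* In round $t$, `RowAlg` faces the loss vector
$$\ell_t(i)=1-f\big(u_t(i)v_t(j_t)+\sigma Z_t\big),$$
which is independent of $i_t$ given the past. Let $\alpha_t=\ell_t(i_t)-\ell_t(i^*)$, and define $\beta_t$ in the same way for `ColAlg`. By Lemma 1,
$$\mathbb E\sum_t\alpha_t\le12\sqrt{Kn},\qquad\mathbb E\sum_t\beta_t\le12\sqrt{Ln}.$$

Since $f$ is non-decreasing, $\alpha_t,\beta_t\ge0$ for every value of $Z_t$. Lemma 3 applies on the event $0\le Z_t\le1$. This event has probability at least $1/3$ and is independent of $(u_t,v_t,i_t,j_t)$. Therefore
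$$R(n)\le54\Big(c_1\mathbb E\sum_t\alpha_t+c_2\mathbb E\sum_t\beta_t\Big)\le648\big(c_1\sqrt K+c_2\sqrt L\big)\sqrt n.\tag{2}$$
Choose $\rho=e^{\lambda/4}$. Then $\rho\ge e\lambda/4$, so $\rho\sqrt K=\sqrt{2L}/\rho\le3\sqrt L/\lambda$. Since $c_2=1+4m/\lambda$, we obtain
$$c_1\sqrt K+c_2\sqrt L\le7\Gamma.\tag{3}$$
This proves the first claim.

For the second claim, every learner has regret at most $n$. We may also run one copy of Tsallis-INF on all $KL$ entries with loss $1-f_1(y_t)$. Its excess loss over $(i^*,j^*)$ is always non-negative, and equals half the regret of the round when $0\le Z_t\le1$. By Lemma 1, this learner has $R(n)\le72\sqrt{KLn}$. ∎

### 5.2 Lower Bound

**Theorem 2.** *For every learner there is an environment, with $(u_t,v_t)$ i.i.d. over time, in which*
$$R(n)=\Omega\big(\min\{n,\sqrt{KLn},\Gamma\sqrt n\}\big).$$

We hide rare informative rounds among rounds in which the matrix is constant. A construction is specified by a random pair $(\xi,\zeta)\in[\Delta,1]\times[\Delta,1/2]$ and a random value $X\in[\Delta^2,1]$. There are two kinds of round, each using fresh draws.

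- In a *signal round*, $u_t(i^*)=v_t(j^*)=1$. All other coordinates of $u_t$ equal $\xi$, and all other coordinates of $v_t$ equal $\zeta$.
- In a *background round*, all coordinates of $u_t$ and $v_t$ equal $\sqrt X$.

Let $Z$ be an independent standard Gaussian. Denote by $Q_{00},Q_{10},Q_{01},Q_{11}$ and $\nu$ the laws of
$$\xi\zeta+\sigma Z,\qquad\zeta+\sigma Z,\qquad\xi+\sigma Z,\qquad1+\sigma Z,\qquad X+\sigma Z.$$
The two subscripts record whether the chosen row and the chosen column are correct.

**Lemma 4.** *Suppose that each $Q_x-Q_{00}$ has a density $g_x$ with respect to $\nu$, and let $\chi_x=\int g_x^2\,d\nu$. If*
$$\frac{\chi_{10}}K+\frac{\chi_{01}}L+\frac{\chi_{11}}{KL}\le J,$$
*then every learner has regret at least $\frac1{32}\min\{n,\sqrt{n/J}\}$ in some i.i.d. environment.*

*Proof.* We use the change-of-measure argument of Auer *et al.* [2002]. Draw $(i^*,j^*)$ uniformly. Independently make each round a signal round with probability
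$$\epsilon=\min\Big\{\frac12,\frac1{4\sqrt{nJ}}\Big\},$$
and a background round otherwise. An action of type $x$ has observation law $P_x=(1-\epsilon)\nu+\epsilon Q_x$. We have $d\nu/dP_x\le2$ and $P_x-P_{00}=\epsilon g_x\nu$. Bounding relative entropy by the chi-square divergence gives
$$\mathrm{KL}(P_{00}\|P_x)\le\epsilon^2\int g_x^2\Big(\frac{d\nu}{dP_x}\Big)^2dP_x\le2\epsilon^2\chi_x.\tag{4}$$

Let $\mathbb P_{i^*j^*}$ be the law of the learner's history. Let $\mathbb P_0$ be its law when every observation is instead drawn from $P_{00}$. The latter does not depend on $(i^*,j^*)$. A fixed action has type $10$, $01$ or $11$ for at most a fraction $1/K$, $1/L$ or $1/(KL)$ of the hidden entries, respectively. By the chain rule and (4), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{i^*j^*})$ is at most $2\epsilon^2nJ\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

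Hence, on average over $(i^*,j^*)$, the expected fraction of rounds with $j_t=j^*$ is at most $1/L+1/4\le3/4$. Every other round has expected regret at least $\epsilon/2$, because $\zeta\le1/2$. The average regret is therefore at least $\epsilon n/8$. ∎

*Proof of Theorem 2.* We use one construction for each term of $\Gamma$. The first two have $\sigma=0$. Their lower bounds hold for every $\sigma$, because a learner with exact observations can add the noise itself.

When $\sigma=0$, each $Q_x$ is supported on $[\Delta^2,1]$, and we choose the law of $X$ to be
$$\nu=\frac13\sum_{x\in\{10,01,11\}}\frac{|Q_x-Q_{00}|}{\|Q_x-Q_{00}\|}.$$
A summand with $Q_x=Q_{00}$ is replaced by the point mass at $1$. Then $|g_x|\le3\|Q_x-Q_{00}\|$ and $\int|g_x|\,d\nu=\|Q_x-Q_{00}\|$. Consequently
$$\chi_x\le3\|Q_x-Q_{00}\|^2\le12.\tag{5}$$

*Construction 1.* Take $\xi=1$ and $\zeta=1/2$. Then $\chi_{10}=0$, so (5) allows $J=18/L$.

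*Construction 2.* Let $M=\log\log_2(1/\Delta)$, and suppose that $M>0$. Let $T$ be uniform on $[0,M]$, and set
$$w=\sqrt{K/L},\qquad\zeta=2^{-e^T},\qquad\xi=\zeta^w.$$
Then $\Delta\le\zeta\le1/2$ and $\zeta\le\xi\le1$. The variables $\xi\zeta$, $\zeta$ and $\xi$ are the images of
$$T+\log(1+w),\qquad T,\qquad T+\log w$$
under the same map $\tau\mapsto2^{-e^\tau}$. Shifting $T$ by $h$ changes its law by at most $2|h|/M$ in the norm $\|\cdot\|$. Therefore
$$\|Q_{10}-Q_{00}\|\le\frac{2w}M,\qquad\|Q_{01}-Q_{00}\|\le\frac{2\log(1+1/w)}M\le\frac{2\lambda}M.$$
Since $w^2/K=1/L$ and $1+\lambda^2\le4\lambda^2$, inequality (5) allows
$$J=\frac{48\lambda^2}{LM^2}+\frac{12}{KL}.$$

*Construction 3.* Suppose that $\sigma\ge\Delta$. Take $\xi=\zeta=\Delta$, and let $X$ be uniform on $\{\Delta^2,1\}$. Then $\nu=(Q_{00}+Q_{11})/2$, so $|g_{11}|\le2$ and $\chi_{11}\le4$. Since $\nu\ge Q_{00}/2$, the formula for the chi-square divergence between Gaussians gives
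$$\chi_{10}=\chi_{01}\le2\big(e^{(\Delta-\Delta^2)^2/\sigma^2}-1\big)\le\frac{4\Delta^2}{\sigma^2}.$$
We may take $J=8\Delta^2/(\sigma^2K)+4/(KL)$.

Lemma 4 now gives the lower bound $\Omega(\min\{n,\sqrt{KLn},G\sqrt n\})$ for each
$$G\in\big\{\sqrt L,\ \ M\sqrt L/\lambda,\ \ \sigma\sqrt K/\Delta\big\}.$$
In the excluded cases $M=0$ and $\sigma<\Delta$, the corresponding $G$ is at most $\sqrt L$, so Construction 1 covers it. Finally, $\log(2e/\Delta^2)\le4\log_2(1/\Delta)$, so $m\le M+2$. As $\lambda\ge\log2$, the largest of the three values of $G$ is $\Omega(\Gamma)$. ∎

**Discussion 1.** *For square matrices and exact observations, (1) becomes*
$$R^*(n)=\Theta\Big(\min\big\{n,\ K\sqrt n,\ \sqrt{Kn}\,\log\log(e/\Delta)\big\}\Big).$$
*The bound for LRB stops improving on the unstructured rate $K\sqrt n$ once $\Delta\le K^{-1/2}$. In fact, the rank-1 structure helps until $\Delta$ is as small as $\exp(-\exp(\Theta(\sqrt K)))$, and no further. For scale, $\Delta=10^{-100}$ gives $m<6.2$.*

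*Rectangular matrices are less sensitive to the floor. If $\sigma=0$ and $L/K\ge\log(1/\Delta)$, the minimax regret is $\Theta(\min\{n,\sqrt{Ln}\})$, as if the best row were known.*

*Noise of size $\sigma\le\Delta$ does not change the rate. For constant $\sigma$, a factor $1/\Delta$ is unavoidable, up to the caps $n$ and $\sqrt{KLn}$. Even then it multiplies only the term for the smaller dimension.*

## 6 Extensions

### 6.1 Unknown Floor

**Theorem 3.** *Let $\sigma=0$. There is an algorithm that knows only $K$ and $L$ and attains (1) for all $\Delta$ and $n$. If zero latent values are allowed, its regret is $O(\sqrt{KLn})$.*

*Proof.* Define $\Delta_k$ by $\log\log(2e/\Delta_k^2)=2^k\lambda$ for $k\ge1$. Then $\Delta_k<1/2$, because $2\log2>\log\log(8e)$. The algorithm runs in phases $k=1,2,\dots$.

- If $2^k<\sqrt K$, it runs a fresh copy of WLRB with floor $\Delta_k$. The phase ends as soon as a reward below $\Delta_k^2$ is observed.
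- If $2^k\ge\sqrt K$, it runs Tsallis-INF on all entries, with loss $1-y_t$, for all remaining rounds.

When $\sigma=0$, Case 2 of Lemma 3 cannot occur, and the other two cases use the floor only through $r\ge\Delta^2$. So in a phase of the first kind, the conclusion of that lemma holds with floor $\Delta_k$ in every round except possibly the last. The last round has regret at most one and still has $\alpha_t,\beta_t\ge0$.

Condition on the history at the start of the phase, and apply Lemma 1 with all losses after the phase set to zero. By (3), the phase has expected regret $O(2^k\sqrt{Ln})$. A phase of the second kind has expected regret at most $12\sqrt{KLn}\le12\cdot2^k\sqrt{Ln}$.

Phase $k\ge2$ is reached only if $2^{k-1}<\sqrt K$ and $\Delta<\Delta_{k-1}$. The second condition says that $2^{k-1}<m/\lambda$, where $m=\infty$ if $\Delta=0$. Summing over the phases gives
$$R(n)=O\Big(\sqrt{Ln}\,\big(1+\min\{\sqrt K,m/\lambda\}\big)\Big).$$
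Together with $R(n)\le n$, this proves the theorem. ∎

### 6.2 Gap-Dependent Regret

**Theorem 4.** *Suppose that in every round, given the past, each entry other than $(i^*,j^*)$ has expected regret at least $\gamma>0$. Then WLRB, which does not know $\gamma$, has $R(n)=O(\Gamma^2\log(en)/\gamma)$.*

*Proof.* We use the self-bounding argument of Wei and Luo [2018] and Zimmert and Seldin [2021]. The first inequalities of (2) and of Lemma 1 give
$$R(n)\le324\,\mathbb E\sum_t\Big(c_1\sum_{i\ne i^*}\sqrt{p_t(i)/t}+c_2\sum_{j\ne j^*}\sqrt{q_t(j)/t}\Big).$$
The gap condition gives
$$R(n)\ge\frac\gamma2\,\mathbb E\sum_t\Big(\sum_{i\ne i^*}p_t(i)+\sum_{j\ne j^*}q_t(j)\Big).$$
Subtract the second inequality from twice the first, and apply $a\sqrt p-\gamma p/2\le a^2/(2\gamma)$ to each term. This yields $R(n)=O\big((c_1^2K+c_2^2L)\gamma^{-1}\sum_{t\le n}1/t\big)$. The claim follows from (3). ∎

### 6.3 Many Factors

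Now let the learner choose one index in each of $d\ge2$ sets of sizes $K_1,\dots,K_d$. It observes the exact product of the $d$ chosen latent values. These values lie in $(0,1]$, each factor is always maximized at the same unknown index, and every product is at least $\delta\le1/4$. In this subsection, $m=\log\log(2e/\delta)$.

**Theorem 5.** *Running one independent copy of Tsallis-INF per factor, each with loss $H(y_t)/m$, gives*
$$R(n)\le24m\sum_{k=1}^d\sqrt{K_kn}.$$
*If all sizes equal $K\ge m^2$, the minimax regret is $\Theta(\min\{n,dm\sqrt{Kn}\})$.*

*Proof.* Fix a round. Let $e^{-b}$ be the best reward, and let $s_k\ge0$ be the logarithm of the ratio of the best value to the chosen value in factor $k$. Put $S=\sum_ks_k$ and $D=1+b+S$. Correcting factor $k$ alone lowers $H$ by $\log(D/(D-s_k))\ge s_k/D$. These decreases sum to at least
$$\frac S{1+b+S}\ge\frac1{1+b}\cdot\frac S{1+S}\ge\frac12e^{-b}(1-e^{-S}),$$
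which is half the regret of the round. Applying Lemma 1 to each learner proves the upper bound.

For the lower bound, form $h=\lfloor d/2\rfloor$ disjoint pairs of factors and draw all best indices independently and uniformly. Take Construction 1 or 2 with $L=K$ and $\Delta=\sqrt\delta$, and set $\epsilon=\min\{1/(2h),1/(4\sqrt{nJ})\}$. With probability $h\epsilon$, a round is a signal round for one uniformly chosen pair, and all other factors equal one. Otherwise every action has reward $X\sim\nu$.

Fix a pair and condition on the best indices outside it. Define the reference process by replacing this pair's signal law $Q_x$ with $Q_{00}$. For every action, the true and reference observation laws differ by $\epsilon(Q_x-Q_{00})$, and the true law dominates $\nu/2$. So (4) and the rest of the proof of Lemma 4 apply. The signal rounds of this pair thus contribute expected regret at least $\epsilon n/8$.

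Summing over the pairs gives regret $\Omega(\min\{n,d\sqrt{n/J}\})$. The better of the two constructions has $J^{-1/2}=\Omega(\min\{m\sqrt K,K\})$, and this minimum is $m\sqrt K$ when $K\ge m^2$. ∎

## 7 Related Work

**Non-stochastic Rank-1 Bandits:** The closest work is Anonymous [n.d.]. We take from it the model, the use of separate row and column learners, and the plan of bounding the joint regret by their two regrets. The score, Lemmas 2 and 3, and the lower-bound constructions are new to our knowledge. Lykouris *et al.* [2020] study a different rank-1 structure, across arms and time. In bandit PCA [Blanchard *et al.*, 2026], the actions are unit vectors rather than entries.

**Stochastic Low-Rank Bandits:** Katariya *et al.* [2017a; 2017b] and Trinh *et al.* [2020] prove gap-dependent bounds for stochastic rank-1 bandits. Kveton *et al.* [2017] and Jedra *et al.* [2024] treat higher rank. Zimmert and Seldin [2018] introduce factored bandits and name the adversarial version as a direction for future work. These models have a fixed mean reward for each action, and the best action needs to be best only on average. They are therefore not comparable with ours, where the values change arbitrarily but the best entry is best in every round.

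**Independent Learners and Utility Design:** Running one learner per coordinate is known as sparring in dueling bandits [Ailon *et al.*, 2014]. It is also used for multi-task bandits with additive losses [Maiti *et al.*, 2025, Appendix F.3]. Bounding global suboptimality by the gains from unilateral deviations is the idea behind smooth games [Roughgarden, 2015]. Choosing the players' payoffs to improve their joint performance is known as utility design [Paccagnan *et al.*, 2020]. Lemma 3 is an inequality in this spirit.

## 8 Conclusions

We determined the minimax regret of non-stochastic rank-1 bandits up to universal constants. With exact observations, the factor $1/\Delta$ in the earlier bound can be replaced by $1+\log\log(e/\Delta)/\log(2L/K)$. This is optimal until the rate reaches the unstructured bound, and it requires no knowledge of $\Delta$. Gaussian noise adds the term $\sigma\sqrt{Kn}/\Delta$.

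Two questions remain open. One is whether (1) can be attained for $\sigma>0$ when neither $\Delta$ nor $\sigma$ is known. The other is whether a suitable score gives similar gains for matrices of higher rank.

## Appendix: Proof of Lemma 1

Let $z_t=\hat\ell_t-\ell_t(a_t)\mathbf 1$. Then $z_t(a)\ge-1$ and $\langle p_t,z_t\rangle=0$. Define
$$\psi(p)=\sum_a\sqrt{p(a)}-1,\qquad F_t(p)=\Big\langle p,\sum_{s<t}z_s\Big\rangle-4\sqrt t\,\psi(p).$$
The vector $p_t$ minimizes $F_t$ over the simplex and has positive coordinates. For a probability vector $q$, put $w_a=\sqrt{q(a)/p_t(a)}$ and $\theta_a=z_t(a)\sqrt{p_t(a)}/(2\sqrt t)\ge-1/2$. First-order optimality of $p_t$ gives
$$F_t(q)+\langle q,z_t\rangle-F_t(p_t)=\sum_a2\sqrt{tp_t(a)}\,\big[(w_a-1)^2+\theta_a(w_a^2-1)\big].$$
Each bracket is at least $-\theta_a^2/(1+\theta_a)\ge-2\theta_a^2$. The right side is thus at least $-V_t$, where $V_t=t^{-1/2}\sum_ap_t(a)^{3/2}z_t(a)^2$.

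Let $W_0=0$ and $W_t=\min_q\{F_t(q)+\langle q,z_t\rangle\}$. Then
$$W_t\ge F_t(p_t)-V_t\ge W_{t-1}-4\big(\sqrt t-\sqrt{t-1}\big)\psi(p_t)-V_t.$$
Taking $q$ to be the point mass at $a^*$ shows that $W_n\le\sum_tz_t(a^*)$. Since $\psi\ge0$, it follows that
$$-\sum_tz_t(a^*)\le\sum_t\big(4\psi(p_t)/\sqrt t+V_t\big).$$

The expectation of the left side is the regret against $a^*$. On the right, $\psi(p_t)\le\sum_{a\ne a^*}\sqrt{p_t(a)}$. Given the past, the expectation of $z_t(a)^2$ is at most $(1-p_t(a))/p_t(a)$. So the conditional expectation of $V_t$ is at most
$$t^{-1/2}\sum_a\sqrt{p_t(a)}\,(1-p_t(a))\le2t^{-1/2}\sum_{a\ne a^*}\sqrt{p_t(a)}.$$
This proves the first inequality. The second follows from $\sum_a\sqrt{p_t(a)}\le\sqrt N$ and $\sum_{t\le n}t^{-1/2}\le2\sqrt n$. ∎

## References

N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

Anonymous. Non-stochastic low rank bandit. Manuscript, n.d.

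J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

M. Blanchard, D. Ostrovskii, and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

Y. Jedra, W. Réveillard, S. Stojanovic, and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. arXiv:2402.15739, 2024.

S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. *AISTATS*, 2017a.

S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Bernoulli rank-1 bandits for click feedback. *IJCAI*, 2017b.

B. Kveton, C. Szepesvári, A. Rao, Z. Wen, Y. Abbasi-Yadkori, and S. Muthukrishnan. Stochastic low-rank bandits. arXiv:1712.04644, 2017.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Bandits with adversarial scaling. arXiv:2003.02287, 2020.

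A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.

D. Paccagnan, R. Chandan, and J. R. Marden. Utility design for distributed resource allocation, Part I: Characterizing and optimizing the exact price of anarchy. *IEEE Transactions on Automatic Control*, 2020.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

C. Trinh, E. Kaufmann, C. Vernade, and R. Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. *ALT*, 2020.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

J. Zimmert and Y. Seldin. Factored bandits. *NeurIPS*, 2018.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.
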